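# On the Pitman–Yor process with many spikes in the base measure

Claude

*Autonomous unpublished manuscript*

## Summary

The partition probabilities of a Pitman–Yor process have a short closed form when the base measure consists of one spike and a slab. The formulae available for several spikes sum over the allocations of clusters to spikes. We determine how far this sum can be reduced. For $m$ spikes whose $d$ distinct weights have multiplicities $m_1,\dots,m_d$, we write the probability of a partition of $n$ observations as a sum of at most $n^2D$ products over the clusters, where $D=\prod_i(m_i+1)\leqslant 2^m$. If a slab is present and $n\geqslant m(2d+3)$, formulae of this type covering all sample sizes up to $n$ need at least $D/n^4$ products. For any fixed rational parameters of the process, exact evaluation is #P-hard and, under the counting exponential time hypothesis, the threshold for polynomial time is of order $\log n$ spikes. Approximate evaluation has no such threshold. For any base measure, the $O(n^2/\varepsilon)$ largest spikes determine every partition probability to relative error $\varepsilon$. Given their weights and the remaining mass, a randomized algorithm attains this accuracy in polynomial time.

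*Some key words:* Bayesian nonparametrics; Computational complexity; Exchangeable partition probability function; Permanent; Pitman–Yor process; Spike and slab base measure.

## 1. Introduction

An atom in the base measure of a nonparametric prior expresses the belief that a particular value recurs in the population. Often there is more than one such value. A production line may have several nominal settings, functional data may follow a library of template shapes, and a base measure for counts has infinitely many atoms. Whether the induced clustering remains tractable then depends on how its distribution behaves as the number of atoms grows.

Canale et al. (2017, Theorem 1) obtained the exchangeable partition probability function of the Pitman–Yor process with one spike. For $k$ clusters, their formula is a sum of $k+1$ terms, each of which factorizes over the clusters. Canale et al. (2023) extended it to homogeneous normalized random measures, still with one spike, and Lijoi et al. (2020) treated finitely many atoms of equal weight and no slab. The most general result we know is due to Bassetti & Ladelli (2019, Proposition 3 and Corollary 4), who cover all species sampling models and all base measures. With $m$ spikes, a slab and no singleton clusters, their expression contains a separate term for each allocation of clusters to spikes. For fixed $m$, the number of allocations is of order $k^m$.

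In this paper we identify the cost of additional spikes. Theorem 1 gives a closed form in which $k^m$ is replaced by a quantity $D\leqslant2^m$, times a quadratic factor in the sample size. Theorem 2 shows that $D$ is optimal among formulae of this type, up to powers of $n$. It holds for each individual base measure having a slab, once $n\geqslant m(2d+3)$, and needs no unproved hypothesis. Theorem 3 concerns arbitrary exact algorithms. For fixed rational parameters, it shows that $m$ spikes suffice to encode any sum of products over the partitions of an $m$-element set into blocks of bounded size. Theorem 4 restores polynomial time for any number of spikes, finite or infinite, when a relative error is allowed and the leading weights are available.

Several of our tools are borrowed. Auxiliary variables that decouple the clusters are standard; see James et al. (2009) and Lijoi et al. (2020). The inclusion–exclusion step is a variant of the formula of Ryser (1963) for permanents; see also Björklund et al. (2010). The rank argument for Theorem 2 follows Nisan (1991). The idea of encoding matchings through Möbius inversion on set partitions comes from Curticapean et al. (2022). They prove algebraic hardness for some monomial symmetric polynomials, which are, up to constants, the partition probabilities of a nonrandom discrete distribution. Bläser et al. (2026) obtain an almost complete dichotomy for those polynomials. Our reduction instead stores the instance in the numbers of clusters of each size and uses the slab to absorb the surplus clusters. This keeps the number of spikes equal to $m$.

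## 2. Some preliminaries on latent partitions

Let $X_1,\dots,X_n$ be conditionally independent with common distribution $\tilde P\sim\mathrm{PY}(\sigma,\theta;P_0)$, where $0\leqslant\sigma<1$ and $\theta>-\sigma$. Write

$$P_0=\zeta_0P^*+\sum_{a\geqslant1}\zeta_a\delta_{z_a},$$

where $P^*$ is diffuse and the points $z_a$ are distinct. The spikes are the points with $\zeta_a>0$, and a slab is present if $\zeta_0>0$. Ties in the sample define a partition of $[n]=\{1,\dots,n\}$ into clusters. The probability of a given partition with cluster sizes $n_1,\dots,n_k$ is denoted by $\Pi_k^{(n)}(n_1,\dots,n_k)$, or simply by $\Pi$. When $\zeta_0=1$ it equals

$$\Phi=\Phi_k^{(n)}(n_1,\dots,n_k)=\frac{\prod_{i=1}^{k-1}(\theta+i\sigma)}{(\theta+1)_{n-1}}\prod_{j=1}^kW_{n_j},\qquad W_s=(1-\sigma)_{s-1},\tag{1}$$

where $(x)_s$ is the rising factorial (Pitman, 1995).

For general $P_0$ the partition can be generated as follows (Bassetti & Ladelli, 2019, Proposition 1). Draw a latent partition from (1), and call its blocks tables. Mark the tables independently, using mark $a\geqslant0$ with probability $\zeta_a$. Then merge all tables that carry the same positive mark.

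Let $S(s,i)$ be the sum of $\prod_{B\in\pi}W_{|B|}$ over the partitions $\pi$ of $[s]$ into $i$ blocks. These generalized Stirling numbers satisfy

$$S(s+1,i)=S(s,i-1)+(s-i\sigma)S(s,i),\qquad S(s,1)=W_s,\qquad S(s,s)=1;\tag{2}$$

see Pitman (2006). For $\sigma>0$, the number $\sigma^iS(s,i)$ is the generalized factorial coefficient $\mathscr C(s,i;\sigma)$. The polynomial

$$h_s(x)=\frac1{W_s}\sum_{i=1}^sS(s,i)\,x^{i-1}$$

has positive coefficients, degree $s-1$, constant term $1$ and leading coefficient $1/W_s$.

Given the number of clusters $k$, let $U=\theta$ if $\sigma=0$. If $\sigma>0$, let $U/\sigma$ be gamma distributed with shape $\theta/\sigma+k$ and unit scale. In both cases

$$E(U^j)=\prod_{i=0}^{j-1}\{\theta+(k+i)\sigma\}.\tag{3}$$

An allocation is a map $\varphi:[k]\to\{0,1,2,\dots\}$ that takes no positive value twice. Set

$$A_{j0}(u)=\zeta_0,\qquad A_{ja}(u)=\zeta_ah_{n_j}(u\zeta_a)\quad(a\geqslant1),\qquad Z(u)=\sum_\varphi\prod_{j=1}^kA_{j\varphi(j)}(u),$$

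where the sum is over allocations. Our starting point is a rearrangement of Corollary 4 of Bassetti & Ladelli (2019).

**Proposition 1.** *For every base measure, $\Pi=\Phi\,E\{Z(U)\}$.*

All proofs are in the Appendix.

## 3. Pitman–Yor process with many spikes

### 3·1. *A closed form and its optimality*

Suppose that there are $m\geqslant1$ spikes, with weights $\zeta_1,\dots,\zeta_m$. Let $\omega_1,\dots,\omega_d$ be the distinct weights, let $m_1,\dots,m_d$ be their multiplicities, and put $D=\prod_i(m_i+1)$. We write $[y^k]$ for the coefficient of $y^k$, and $|l|$ for the sum of the entries of a vector $l$.

**Theorem 1.** *For a base measure with $m$ spikes,*

$$\Pi=\Phi\sum_{l}\prod_{i=1}^d\binom{m_i}{l_i}\;[y^k]\left(y^{|l|}(1-y)^{m-|l|}\,E\prod_{j=1}^k\Big\{y\zeta_0+\sum_{i=1}^dl_i\,\omega_i\,h_{n_j}(U\omega_i)\Big\}\right),\tag{4}$$

*where the sum is over the $D$ integer vectors with $0\leqslant l_i\leqslant m_i$. For given $n$ and $k$, the function $\Pi$ is therefore a linear combination of at most $(k+1)(n-k+1)D$ functions of the form $\prod_jf(n_j)$. If $\sigma$, $\theta$ and the weights are rational, $\Pi$ can be computed exactly in time $D$ times a polynomial in $n$ and the total binary length of these numbers.*

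For $m=1$ and $\zeta_1=\zeta$, equation (4) becomes

$$\Pi=\Phi\Big[(1-\zeta)^k+(1-\zeta)^{k-1}\sum_{j=1}^k\zeta\,E\{h_{n_j}(U\zeta)\}\Big].$$

By (3), this is Theorem 1 of Canale et al. (2017).

To ask whether a shorter formula exists, let $T_n$ be the least integer $T$ with the following property. For all $k\leqslant\nu\leqslant n$ there are real functions $f_{ij}$ such that

$$\Pi_k^{(\nu)}(n_1,\dots,n_k)=\sum_{i=1}^T\prod_{j=1}^kf_{ij}(n_j)\qquad(n_1+\dots+n_k=\nu).\tag{5}$$

The functions may take either sign, and may depend in any way on $\nu$, $k$, $\sigma$, $\theta$ and $P_0$. A diffuse base measure has $T_n=1$, and the one-spike formula gives $T_n\leqslant n+1$.

**Theorem 2.** *Let $P_0$ have $m$ spikes and $\zeta_0>0$. For all $0\leqslant\sigma<1$, $\theta>-\sigma$ and $n\geqslant m(2d+3)$,*

$$n^{-4}D\leqslant T_n\leqslant n^2D.$$

In this range, a formula with polynomially many products exists if and only if $D$ is polynomially bounded in $n$. Only the pattern of ties among the weights matters. Equal weights give $D=m+1$, whereas distinct weights give $D=2^m$, whatever their values.

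### 3·2. *Arbitrary exact algorithms*

Theorem 2 does not exclude methods that avoid the form (5). To address these, fix rational $\sigma$ and $\theta$. The evaluation problem is to compute $\Pi$ exactly from $n_1,\dots,n_k$ and rational $\zeta_1,\dots,\zeta_m$. The size $N$ of an instance is $n$ plus the binary length of the weights.

For an integer-valued function $f$ on the nonempty subsets of $[m]$, let

$$\Lambda(f)=\sum_\pi\prod_{B\in\pi}f(B),$$

where $\pi$ runs over the partitions of $[m]$.

**Theorem 3.** *Fix rational $\sigma\in[0,1)$ and $\theta>-\sigma$, and an integer $r\geqslant2$. There is a deterministic polynomial-time algorithm which, given any $f$ vanishing on sets with more than $r$ elements, computes $\Lambda(f)$ using calls to the evaluation problem. Every call has exactly $m$ spikes and $\zeta_0\geqslant1/2$.*

The counting exponential time hypothesis of Dell et al. (2014) states that, for some $c>0$, no deterministic algorithm counts the satisfying assignments of 3-CNF formulae with $v$ variables in time $O(2^{cv})$.

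**Corollary 1.** *Fix rational $\sigma\in[0,1)$ and $\theta>-\sigma$.*

(i) *The evaluation problem is #P-hard.*

(ii) *For each constant $C$, it is solvable in polynomial time on instances with $m\leqslant C\log n$. Let $g$ be a nondecreasing integer-valued function, computable in time polynomial in $n$, with $g(n)/\log n\to\infty$. Under the counting exponential time hypothesis, the problem is not solvable in deterministic polynomial time on instances with $m\leqslant g(n)$.*

(iii) *If it is solvable in time $\beta^mN^{O(1)}$ for some $\beta>1$, then, for every fixed $r$, set cover on $m$ elements with sets of size at most $r$ is solvable in time $\beta^mm^{O(1)}$.*

By (iii), lowering the base $2$ in the running time given by Theorem 1 would refute the set cover conjecture of Cygan et al. (2016). All three statements include the Dirichlet process, so conjugacy does not remove the difficulty. They concern the partition alone: if the sampled values are also observed, the allocation is known and need not be summed out.

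### 3·3. *Approximation for any base measure*

Now allow infinitely many spikes, ordered so that $\zeta_1\geqslant\zeta_2\geqslant\cdots$. Let $\Pi^{[m]}$ be the partition probability obtained by keeping the first $m$ spikes and transferring the remaining mass to the slab. Individual partition probabilities can be extremely small, so we bound relative errors. Put $\kappa=n(\theta+n\sigma)/(1-\sigma)$.

**Theorem 4.** (i) *For every base measure, every $m\geqslant1$ and every partition of $[n]$ into $k$ clusters,*

$$\Big(1-\frac{k^2}{m}\Big)\Pi^{[m]}\leqslant\Pi,\qquad\Big(1-\frac\kappa m\Big)\Pi\leqslant\Pi^{[m]}.\tag{6}$$

(ii) *Fix rational $\sigma$ and $\theta$, let $\varepsilon,\delta\in(0,1)$, and set $m=\lceil8\max(n^2,\kappa)/\varepsilon\rceil$. Suppose that rational approximations to $\zeta_1,\dots,\zeta_m$ and $1-\sum_{a=1}^m\zeta_a$ are given, each within a factor $e^{\pm\varepsilon/(8n)}$. Then a randomized algorithm returns $\hat\Pi$ such that*

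$$\mathrm{pr}\big(e^{-\varepsilon}\Pi\leqslant\hat\Pi\leqslant e^{\varepsilon}\Pi\big)\geqslant1-\delta,$$

*in time polynomial in $n$, $1/\varepsilon$, $\log(1/\delta)$ and the binary length of the approximations.*

Neither a slab nor a decay condition on the weights is required. Part (ii) uses the permanent approximation scheme of Jerrum et al. (2004), for which Chen et al. (2026) give a faster alternative. It is a worst-case guarantee, and we have not studied its practical performance.

## 4. Illustration

Consider $n=1000$ observations in $k=100$ clusters, with a slab and $m=20$ spikes. There are more than $100!/80!>10^{39}$ allocations. Theorem 1 needs at most $101\times901\times2^{20}<10^{11}$ products, and fewer than $2\times10^6$ if the spike weights are equal.

For fixed $\sigma$ and $\theta$, the error in (6) is of order $n^2/m$, and this order cannot be improved. Let $P_0$ be uniform on $2m$ points and consider the partition into $n$ singletons. Then $\Pi/\Phi$ is the probability that $n$ independent marks are distinct, while $\Pi^{[m]}/\Phi$ is the probability that no mark in $[m]$ is repeated. Hence, for fixed $n$ and $m\to\infty$,

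$$1-\frac{\Pi}{\Pi^{[m]}}=\frac{n(n-1)}{8m}+O(m^{-2}).$$

## Appendix

### *Proof of Proposition 1*

The construction of § 2 yields the clusters $C_1,\dots,C_k$ exactly when there is an allocation $\varphi$ with the following property. If $\varphi(j)=0$, then $C_j$ is a single table with mark $0$. Otherwise $C_j$ is a union of $i_j\geqslant1$ tables with mark $\varphi(j)$. This allocation is unique.

Set $i_j=1$ in the first case, so that there are $\ell=k+\sum_j(i_j-1)$ tables. By (3),

$$\prod_{i=1}^{\ell-1}(\theta+i\sigma)=\prod_{i=1}^{k-1}(\theta+i\sigma)\;E\Big(\prod_{j=1}^kU^{i_j-1}\Big).$$

Insert this into (1), multiply by the probabilities of the marks, and sum over the divisions of each cluster into tables. A cluster with $\varphi(j)=0$ contributes $W_{n_j}\zeta_0$. A cluster with $\varphi(j)=a\geqslant1$ contributes

$$\sum_iS(n_j,i)\,\zeta_a^i\,U^{i-1}=W_{n_j}A_{ja}(U).$$

All terms are nonnegative, so the sum over $\varphi$ commutes with the expectation. ∎

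### *Proof of Theorem 1*

Consider the polynomial

$$\sum_{J\subseteq[m]}y^{|J|}(1-y)^{m-|J|}\prod_{j=1}^k\Big\{y\zeta_0+\sum_{a\in J}A_{ja}(u)\Big\},$$

and expand each product as a sum over all maps $\varphi:[k]\to J\cup\{0\}$. For a given map, let $I$ be its set of positive values and let $b$ be the number of indices with $\varphi(j)>0$. Since

$$\sum_{J\supseteq I}y^{|J|}(1-y)^{m-|J|}=y^{|I|},$$

the map contributes $y^{k-b+|I|}\prod_jA_{j\varphi(j)}(u)$ in total. The exponent equals $k$ if and only if $|I|=b$, that is, if and only if $\varphi$ is an allocation. The coefficient of $y^k$ is therefore $Z(u)$. Grouping the sets $J$ by their numbers $l_i$ of spikes of weight $\omega_i$ and applying Proposition 1 gives (4).

For fixed $l$, the product over $j$ in (4) has degree at most $k$ in $y$ and at most $n-k$ in $U$. It is acted on by a linear functional that depends on the cluster sizes only through $k$. By Lagrange interpolation, on polynomials of these degrees the functional is a linear combination of evaluations on the grid $\{0,\dots,k\}\times\{0,\dots,n-k\}$. Each evaluation has the form $\prod_jf(n_j)$, and so does $\Phi$ up to a constant. This gives the stated number of products.

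For rational inputs, the $h_s$ are computed from (2). Each summand of (4) is then obtained by multiplying bivariate polynomials of polynomially bounded degree and using (3). The numbers involved have a common denominator and numerators of polynomial length, which proves the time bound. ∎

### *Proof of Theorem 2*

The upper bound follows from Theorem 1, because $(k+1)(\nu-k+1)\leqslant(n/2+1)^2\leqslant n^2$.

For the lower bound, define the rank of a function on a finite box $I^m$ as the least number of products $\prod_jf_j(s_j)$ that sum to it. Rank is subadditive and submultiplicative. It does not increase under restriction to a smaller box, or when a linear map is applied in each coordinate separately.

*Step 1: a function of large rank.* Give the slab class $0$, and give the spikes of weight $\omega_i$ class $i$. For $e\in\{0,\dots,d\}^m$, let $\tau(e)$ be the number of allocations of $m$ clusters such that $\varphi(j)$ has class $e_j$ for every $j$. Let $\tau_+$ be the restriction of $\tau$ to $[d]^m$. It equals $\prod_im_i!$ if each letter $i$ occurs exactly $m_i$ times in $e$, and is zero otherwise.

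Choose $b\in\{0,\dots,m\}$ such that at least $D/(m+1)$ of the vectors $l$ in (4) have $|l|=b$. For each such vector, pick a word of length $b$ with letter counts $l_i$ and a word of length $m-b$ with letter counts $m_i-l_i$. Evaluating $\tau_+$ on all concatenations of a word of the first kind with one of the second gives a nonsingular diagonal matrix. A single product would give a matrix of rank at most one. Hence

$$\operatorname{rank}(\tau_+)\geqslant D/(m+1)\geqslant D/n.\tag{A1}$$

*Step 2: joining sample sizes.* Let $I$ consist of at most $d+1$ consecutive integers. Then $|s|$ takes $L\leqslant md+1\leqslant n$ consecutive values on $I^m$. By inverting a Vandermonde matrix, the indicator of each slice $\{|s|=\nu\}$ can be written as a linear combination of the $L$ functions $t^{|s|}=\prod_jt^{s_j}$, for $t=1,\dots,L$. Thus a function that agrees on each slice with some function of rank at most $K$ has rank at most $n^2K$.

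*Step 3: the case $\sigma=0$.* Take $m$ clusters with sizes $s\in\{1,\dots,d+1\}^m$. Put $\omega_0=\zeta_0$, $x_0=0$ and $x_i=\theta\omega_i$ for $i\geqslant1$. Proposition 1 gives

$$\frac{\Pi(s)}{\Phi(s)}=\sum_{e\in\{0,\dots,d\}^m}\tau(e)\prod_{j=1}^m\omega_{e_j}h_{s_j}(x_{e_j}).$$

On each slice, $1/\Phi$ is a single product. By (5) and Step 2, the left-hand side therefore has rank at most $n^2T_n$.

The square matrix with entries $\omega_ih_s(x_i)$, for $0\leqslant i\leqslant d$ and $1\leqslant s\leqslant d+1$, is invertible. Indeed, the $\omega_i$ are positive, the $x_i$ are distinct, and $h_1,\dots,h_{d+1}$ form a basis of the polynomials of degree at most $d$. Applying the inverse in each coordinate gives $\operatorname{rank}(\tau_+)\leqslant\operatorname{rank}(\tau)\leqslant n^2T_n$.

*Step 4: the case $\sigma>0$.* Take $m$ clusters with sizes $s\in\{3,\dots,d+2\}^m$, together with $c\geqslant0$ singletons. For this partition put

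$$Q_s(c)=\zeta_0^{-c}\,\Pi/\Phi=\zeta_0^{-c}E\{Z(U)\}.$$

Group the allocations by their restriction to the first $m$ clusters and by the set $K$ of spikes allocated to singletons. Let $J\subseteq[m]$ index those of the first $m$ clusters that receive a spike, so that $|J|+|K|\leqslant m$. The group contributes

$$c(c-1)\cdots(c-|K|+1)\;\zeta_0^{m-|J|-|K|}\prod_{a\in K}\zeta_a\;E\prod_{j\in J}A_{j\varphi(j)}(U)$$

to $Q_s(c)$. By (3) with $k=m+c$, this is a polynomial in $c$ of degree

$$|K|+\sum_{j\in J}(s_j-1)\leqslant m+\sum_{j\in J}(s_j-2)\leqslant|s|-m.$$

Since every $s_j\geqslant3$, the degree equals $|s|-m$ only when $J=[m]$ and $K$ is empty. The leading coefficient of $Q_s$ is therefore $\sigma^{|s|-m}Y(s)/\prod_jW_{s_j}$, where

$$Y(s)=\sum_{e\in[d]^m}\tau_+(e)\prod_{j=1}^m\omega_{e_j}^{s_j}.$$

On the slice $|s|=\nu$, this leading coefficient is a linear combination of $Q_s(0),\dots,Q_s(\nu-m)$ with weights depending only on $\nu$. There are at most $m(d+1)+1\leqslant n$ such values. They involve sample sizes at most $2\nu-m\leqslant m(2d+3)\leqslant n$, so by (5) each agrees on the slice with a function of rank at most $T_n$. Step 2 gives $\operatorname{rank}(Y)\leqslant n^3T_n$.

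The matrix with entries $\omega_i^s$, for $1\leqslant i\leqslant d$ and $3\leqslant s\leqslant d+2$, is invertible. Hence $\operatorname{rank}(\tau_+)\leqslant n^3T_n$.

In both cases, (A1) yields $T_n\geqslant n^{-4}D$. ∎

### *Proof of Theorem 3*

We may assume that $m\geqslant r$. Let $\mathcal B$ be the family of nonempty subsets of $[m]$ with at most $r$ elements, and put $R=1+2|\mathcal B|$. All clusters used below have size at most $R$.

*Step 1: a polynomial in the cluster counts.* Suppose that there are $c_s$ clusters of size $s$, so that $k=\sum_{s=1}^Rc_s$. An allocation is specified by the set $J$ of spikes it uses and an injection $\iota:J\to[k]$. Möbius inversion on the lattice of set partitions gives

$$\sum_{\iota}\prod_{a\in J}A_{\iota(a)a}(u)=\sum_{\pi}\prod_{B\in\pi}\Big\{\mu_B\sum_{j=1}^k\prod_{a\in B}A_{ja}(u)\Big\},\qquad\mu_B=(-1)^{|B|-1}(|B|-1)!,$$

where $\pi$ runs over the partitions of $J$.

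Write $\zeta_a=tx_a$ for $a\in[m]$, with positive rationals $t$ and $x_a$ to be chosen. Set

$$V=tU,\qquad H_{s,B}(v)=\mu_B\prod_{a\in B}x_ah_s(vx_a),\qquad G_B(v)=\sum_{s=1}^Rc_sH_{s,B}(v).$$

Multiply the Möbius identity by $\zeta_0^{m-|J|}$ and sum over $J$, regarding each unused spike as a singleton block of weight $\zeta_0$. By Proposition 1, $\zeta_0^{m-k}\Pi/\Phi$ equals

$$F(c)=E\sum_\pi\prod_{B\in\pi}\Big\{\zeta_0\mathbb 1(|B|=1)+t^{|B|}G_B(V)\Big\},\tag{A2}$$

where $\pi$ now runs over the partitions of $[m]$. Through (3), the right-hand side is a polynomial in $c=(c_1,\dots,c_R)$ with rational coefficients. This defines $F(c)$ for every $c\in\mathbb Z^R$.

*Step 2: evaluation at large or negative counts.* Suppose that the weights and the vector $c\in\mathbb Z^R$ have polynomial binary length. We show that $F(c)$ can be computed in polynomial time using calls to the evaluation problem.

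Let $b$ be a common denominator of $\sigma$, $\theta$, $\zeta_0$ and the coefficients of the polynomials $u\mapsto\zeta_ah_s(u\zeta_a)$, for $a\leqslant m$ and $s\leqslant R$. After expansion, each term of (A2) involves $m$ factors that are either $\zeta_0$ or one of these polynomials, and has degree at most $m(R-1)$ in $U$. Hence $b^{mR}F$ has integer coefficients.

There are at most $m^m$ partitions in (A2). Bounding the terms in absolute value thus gives a computable, polynomially bounded integer $L$ such that $|b^{mR}F(c)|\leqslant2^L$.

For each of the first $L+2$ primes $p$, choose $c^{(p)}\in\{1,\dots,p\}^R$ congruent to $c$ modulo $p$. This vector describes a partition of at most $pR^2$ observations, so one call gives $F(c^{(p)})$. Moreover,

$$b^{mR}F(c)\equiv b^{mR}F(c^{(p)})\pmod p.$$

These primes are polynomially bounded and their product exceeds $2^{L+1}$. The Chinese remainder theorem therefore recovers $F(c)$.

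*Step 3: prescribing the functions $G_B$.* We choose the $x_a$ so that the linear map

$$c\mapsto\Big(\sum_sc_s;\ G_B(1),\ G_B'(1)\ \ (B\in\mathcal B)\Big)\tag{A3}$$

is invertible on $\mathbb Q^R$. Let $p_a$ be the $a$th prime, and put $x_a=\xi p_a$ and $p_B=\prod_{a\in B}p_a$. Row $s$ of the matrix of (A3) has entries $1$, $H_{s,B}(1)$ and $H'_{s,B}(1)$. The last two are polynomials in $\xi$ of degree at most $s|B|$, and their coefficients of $\xi^{s|B|}$ are

$$\mu_BW_s^{-|B|}p_B^s,\qquad(s-1)|B|\,\mu_BW_s^{-|B|}p_B^s.$$

Group the columns by $|B|$, placing the constant column in group $0$, and take the Laplace expansion of the determinant along these groups. A term that assigns row $s$ to group $i(s)$ has degree at most $\sum_ss\,i(s)$ in $\xi$. Exchanging any inverted pair strictly increases this sum, so the nondecreasing assignment is its unique maximizer.

The coefficient of the corresponding power of $\xi$ is, up to sign, a product of one determinant for each group. For group $0$ this determinant is $1$. For group $i\geqslant1$, after removing nonzero row and column factors, it has columns $p_B^s$ and $(s-1)p_B^s$ for $|B|=i$, with $s$ running over consecutive integers. This is a confluent Vandermonde determinant with distinct nonzero nodes $p_B$, so it does not vanish.

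The determinant of (A3) is therefore a nonzero polynomial in $\xi$ of degree at most $rR^2$. Let $\xi_0=1/(2\sum_ap_a)$ if $\sigma>0$, and $\xi_0=\theta/(2\sum_ap_a)$ if $\sigma=0$. Testing $\xi=\xi_0/j$ for $j=1,\dots,rR^2+1$ finds, in polynomial time, a value for which (A3) is invertible. Fix this value.

*Step 4: the case $\sigma=0$.* Take $t=1/\theta$, so that $V=1$ and $\zeta_0\geqslant1/2$. For a positive integer $M$, let $c(M)$ solve

$$\sum_sc_s=0,\qquad G_B(1)=f(B)M^{|B|},\qquad G'_B(1)=0\qquad(B\in\mathcal B).$$

Then $c(M)=\sum_{i=1}^rM^i\gamma_i$, with rational vectors $\gamma_i$ computable in polynomial time.

The factor for $B$ in (A2) is $\theta^{-|B|}f(B)M^{|B|}+O(M^{|B|-1})$. This also holds when $|B|>r$, since then $f(B)=0$ and $c(M)=O(M^r)$. Thus $F\{c(M)\}$ is a polynomial in $M$ of degree at most $m$, and its coefficient of $M^m$ is $\theta^{-m}\Lambda(f)$.

Apply Step 2 with $M$ ranging over the first $m+1$ positive multiples of a common denominator of the $\gamma_i$. Interpolation then gives $\Lambda(f)$.

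*Step 5: the case $\sigma>0$.* Take $t=M^{-r}$, so that again $\zeta_0\geqslant1/2$. Let $c(M)$ solve

$$\sum_sc_s=\frac{M^r}\sigma,\qquad G_B(1)=f(B)M^{|B|}-M^r\mathbb 1(|B|=1),\qquad G_B'(1)=0\qquad(B\in\mathcal B).$$

As before, $c(M)=\sum_{i=1}^rM^i\gamma_i$, and we restrict $M$ to positive multiples of a common denominator of the $\gamma_i$. Write $F_M$ for the value of (A2) at these counts and weights. By (3),

$$E(V^j)=\prod_{i=0}^{j-1}\{1+t(\theta+i\sigma)\}.$$

Both $\zeta_0$ and the entries of $t\,c(M)$ are polynomials in $1/M$ of degree at most $r$. It follows that $F_M$ is a polynomial in $1/M$ of degree at most $rmR$.

We identify one of its coefficients by letting $M\to\infty$ with the instance fixed. Although some counts may be negative, their sum $k$ is a positive integer, so $V$ is a scaled gamma variable. Its mean is $1+t\theta$, and its $j$th cumulant is $O(t^{j-1})$. Hence $V-1=O(t^{1/2})$ in $L^q$ for every finite $q$. The estimates below hold in all these norms.

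For $B\in\mathcal B$, the condition $G_B'(1)=0$ gives

$$G_B(v)=G_B(1)+(v-1)^2\rho_B(v),$$

where $\rho_B$ is a polynomial of bounded degree with coefficients $O(1/t)$. Therefore $G_B(V)=G_B(1)+O(1)$. Since $\zeta_0-tM^r=O(t)$, the factor for $B$ in (A2) equals

$$f(B)M^{-(r-1)|B|}+O(t^{|B|})=M^{-(r-1)|B|}\{f(B)+O(M^{-1})\}.$$

For $|B|>r$, the factor is $O(t^{|B|-1})=M^{-(r-1)|B|}O(M^{r-|B|})$. This has the same form, because $f(B)=0$.

Multiplying over the blocks and using Hölder's inequality gives $M^{(r-1)m}F_M\to\Lambda(f)$. So $\Lambda(f)$ is exactly the coefficient of $M^{-(r-1)m}$ in $F_M$. It is obtained by applying Step 2 to the first $rmR+1$ admissible values of $M$ and interpolating. ∎

### *Proof of Corollary 1*

Take $r=2$ and let $f$ be the indicator of the edge set of a graph on $[m]$. Then $\Lambda(f)$ is the number of perfect matchings. Computing this number is #P-hard (Valiant, 1979), which proves (i).

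The first statement of (ii) follows from Theorem 1 and $D\leqslant2^m$. For the second, let $n_0$ be the least integer with $g(n_0)\geqslant m$. Since $g(n_0-1)<m$, we have $n_0=2^{o(m)}$. In Step 2 of the preceding proof, add $pn_0$ to the first entry of $c^{(p)}$. This preserves the congruences and ensures that every call satisfies $m\leqslant g(n)$ and has size $2^{o(m)}$. A polynomial-time algorithm for these instances would count the perfect matchings of graphs with $m$ vertices in time $2^{o(m)}$. Under the hypothesis, no such algorithm exists (Curticapean, 2018, Theorem 1.1).

For (iii), let $f(B)=y$ if $B$ is contained in one of the given sets, and $f(B)=0$ otherwise. Then $\Lambda(f)$ is a polynomial in $y$ of degree at most $m$, which is recovered from its values at $y=0,\dots,m$. It vanishes if no cover exists. Otherwise, the lowest power of $y$ that occurs is the minimum size of a cover. ∎

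### *Proof of Theorem 4*

(i) Call a latent partition together with its marks a configuration, and fix clusters $C_1,\dots,C_k$. Let $\mathcal E$ be the event that merging tables with equal positive marks yields these clusters. Let $\mathcal E'$ be the corresponding event when only marks in $[m]$ cause mergers. Then $\mathrm{pr}(\mathcal E)=\Pi$ and $\mathrm{pr}(\mathcal E')=\Pi^{[m]}$.

Let $\mathcal D$ be the event that two tables share a mark larger than $m$. Since $\mathcal E\setminus\mathcal D=\mathcal E'\setminus\mathcal D$, it suffices to prove

$$\mathrm{pr}(\mathcal E'\cap\mathcal D)\leqslant\frac{k^2}m\,\mathrm{pr}(\mathcal E'),\qquad\mathrm{pr}(\mathcal E\cap\mathcal D)\leqslant\frac\kappa m\,\mathrm{pr}(\mathcal E).\tag{A4}$$

On $\mathcal E'\cap\mathcal D$ there are indices $j<j'$ such that $C_j$ and $C_{j'}$ are single tables with a common mark larger than $m$. The first inequality is thus trivial if $k=1$. It is also trivial if $m\leqslant k^2$, so assume that $m>k^2\geqslant2k$.

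Fix $j<j'$. At least $m-k$ marks in $[m]$ are unused. Giving any one of them to $C_{j'}$ produces a configuration in $\mathcal E'$ whose probability is no smaller, because the weights are nonincreasing. The new configuration determines both the chosen mark and the old configuration, since the old mark is still carried by $C_j$. The configurations associated with $(j,j')$ therefore have total probability at most $\mathrm{pr}(\mathcal E')/(m-k)$. Summing over the $k(k-1)/2$ pairs proves the first inequality in (A4).

Every configuration in $\mathcal E\cap\mathcal D$ arises from one in $\mathcal E$ by splitting a table with mark $a>m$ into two tables with that mark. Consider a configuration with $\ell$ tables, one of which has size $s$ and mark $a>m$. By (1), the splittings of this table have total probability

$$(\theta+\ell\sigma)\,\zeta_a\,q_s,\qquad q_s=S(s,2)/S(s,1),$$

times that of the original configuration. From (2), $q_1=0$ and

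$$q_{s+1}=\frac{1+(s-2\sigma)q_s}{s-\sigma}\leqslant q_s+\frac1{1-\sigma},$$

so $q_s\leqslant s/(1-\sigma)$. Also $\zeta_a\leqslant1/m$ and $0<\theta+\ell\sigma\leqslant\theta+n\sigma$. Summing over the tables, whose sizes total $n$, and then over the configurations in $\mathcal E$ proves the second inequality.

(ii) By (6) and $1-\varepsilon/8\geqslant e^{-\varepsilon/4}$, the number $\Pi^{[m]}$ is within a factor $e^{\pm\varepsilon/4}$ of $\Pi$. From now on, $Z$ and $\zeta_0$ refer to the truncated base measure.

Form a square matrix of order $k+m$ as follows. Its first $k$ rows consist of the $k\times m$ matrix with entries $A_{ja}(u)$, for $a\in[m]$, followed by $\zeta_0$ times the identity matrix of order $k$. Its last $m$ rows consist of ones. Each allocation selects one column for each of the first $k$ rows, and can be completed in $m!$ ways. The permanent of this matrix is therefore $m!\,Z(u)$.

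If $\sigma=0$, then $E\{Z(U)\}=Z(\theta)$. If $\sigma>0$, Gaussian quadrature with $n$ nodes for the distribution of $U$ is exact up to degree $2n-1$, and gives

$$E\{Z(U)\}=\sum_{i=1}^n\lambda_iZ(u_i),\qquad u_i>0,\quad\lambda_i>0.$$

The nodes are the zeros of a rescaled generalized Laguerre polynomial, and $1/\lambda_i$ is the sum of the squares of the first $n$ orthonormal polynomials at $u_i$ (Szegő, 1975, § 3.4). The Laguerre polynomial and this sum of squares have rational coefficients of polynomial length. Hence $|\log u_i|$ and $|\log\lambda_i|$ are polynomially bounded. Standard root isolation then supplies, in polynomial time, rational approximations to the $u_i$ within a factor $e^{\pm\varepsilon/(8n)}$ and to the $\lambda_i$ within a factor $e^{\pm\varepsilon/4}$.

As a polynomial in $(u,\zeta_0,\dots,\zeta_m)$, the function $Z$ has nonnegative coefficients, degree at most $n$ in $u$, and total degree at most $n$ in the weights. Replacing the nodes and the $\zeta_a$ by their approximations thus changes each $Z(u_i)$ by at most a factor $e^{\pm\varepsilon/4}$.

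Jerrum et al. (2004) show that the permanent of a nonnegative rational matrix can be estimated within a factor $e^{\pm\eta}$, with failure probability at most $\delta'$, in time polynomial in the input length, $1/\eta$ and $\log(1/\delta')$. Apply this to each of the at most $n$ matrices, with $\eta=\varepsilon/4$ and $\delta'=\delta/n$. Form the weighted sum and multiply by $\Phi/m!$. All terms are nonnegative, so with probability at least $1-\delta$ the four factors $e^{\pm\varepsilon/4}$ combine to give the stated accuracy. ∎
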